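\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\FTC}{\textsc{FTC}}
\newcommand{\FTM}{\textsc{FTM}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\ropt}{r_{\mathsf{opt}}}
\newcommand{\sopt}{\sigma_{\mathsf{opt}}}
\newcommand{\salg}{\sigma_{\mathsf{alg}}}
\newcommand{\smed}{\sigma_{\mathsf{med}}}
\newcommand{\Apath}{\mathcal{A}_{\mathsf{path}}}
\newcommand{\Adet}{\mathcal{A}_{\mathsf{det}}}
\newcommand{\Arand}{\mathcal{A}_{\mathsf{rand}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

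\title{Lower Bounds for Fast Deterministic\\ Fault Tolerant Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fault-tolerant $k$-center and $k$-median, one selects $k$ of $n$ points of a
metric space, and every point pays the distance to its $\ell$th closest selected
point. Kumar and Raichel approximate both problems by taking an ordinary
clustering with $\floor{k/\ell}$ centers and selecting the $\ell$ nearest
neighbors of each center. We give unconditional lower bounds on the number of
distances that a deterministic algorithm must read to improve on this method.

For $k$-center, their method achieves factor $3$ with $nk/\ell$ distance queries.
Any smaller factor requires $\Omega(n\ell)$ queries when $k\ge3\ell$ and
$n\ge4k$. With unrestricted computation, factor $2$ is achievable with $nk$
queries, or with $O((nk/\ell)\log^2n)$ queries using randomness. Thus, for $k=3\ell=\Theta(n)$, the deterministic complexity jumps from
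linear to quadratic at factor $3$.

For $k$-median, their method turns a $c$-approximate ordinary solution into a
$(1+4c)$-approximation. We show that no deterministic post-processing of such a
solution with $o(n^{1+1/h})$ queries, where $h=\ceil{2c}-1$, guarantees a
constant below $4c$ for all fixed $k$ and $\ell$. For $k<2\ell$, both the constant
$4c$ and the exponent $1+1/h$ are tight.
\end{abstract}

\section{Introduction}

The $k$-center and $k$-median problems ask for $k$ centers among $n$ points of a
metric space, minimizing respectively the largest and the total distance from a
point to its closest center. The input has $\binom n2$ distances, so a fast
algorithm must leave most of them unread. For $k$-center this does no harm. The
deterministic algorithm of Gonzalez \cite{gonzalez} reads $nk$ distances and has
approximation factor $2$, and any smaller factor is NP-hard to achieve
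\cite{hn,hs}. For $k$-median, Mettu and Plaxton \cite{mp} obtain a constant factor
in randomized time $\widetilde O(nk)$, but deterministic algorithms are provably
weaker. For $1$-median and fixed $h$, factor $2h$ is achievable with
$O(n^{1+1/h})$ distance queries \cite{wu,chang-ub}, and Chang \cite{chang-lb}
showed that factor $2h+2-\eps$ is not achievable with $o(n^{1+1/h})$. Related
adversary arguments give lower bounds for $1$-center with outliers
\cite{narayanan}, for dynamic clustering \cite{bateni}, and for $k$-median
\cite{cf}.

\paragraph{Fault-Tolerance.}
If $\ell-1$ centers may fail, it is natural to charge each point the distance to
its $\ell$th closest center. For the center objective, Krumke \cite{krumke} and
Chaudhuri, Garg and Ravi \cite{cgr} studied a version in which the centers
themselves are not charged. That version has a $2$-approximation \cite{cgr,kps}.
We consider the version in which all points are charged. Khuller, Pless and
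Sussmann \cite{kps} gave a polynomial-time $3$-approximation for it, and a
$2$-approximation when $\ell\le3$. The corresponding median objective appears in
the work of Mendel and Naor \cite{mn}. It differs from that of Swamy and Shmoys
\cite{ss}, where a point pays for all of its $\ell$ closest centers.

Kumar and Raichel \cite{kr} found one simple method for both objectives, which
we call \emph{reinforcement}. It takes a $c$-approximate ordinary clustering with
$m=\floor{k/\ell}$ centers and selects the $\ell$ nearest neighbors of each
center, reading at most $nm$ distances. They proved that this gives factor
$1+4c$ for median. For center, starting from the algorithm of Gonzalez, they
proved factor $3$ when $\ell$ divides $k$ and factor $4$ otherwise, and asked
whether the algorithm or its analysis can be improved to factor $2$. The only
earlier query lower bounds that we know for these two problems are those for
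$\ell=1$. They do not rule out factor $2$ for center with $O(nm)$ queries, and
they say nothing about median once a good ordinary clustering is supplied.

\paragraph{Our Contribution.}
We show that a deterministic method that is as frugal as reinforcement has
little or no room to improve on its worst-case factors.

For median, we consider arbitrary deterministic procedures that receive a
$c$-approximate $m$-median solution and then query distances. Let
$h=\ceil{2c}-1$. For fixed $\ell\ge2$ and fixed $k=(m+1)\ell-1$, every constant
factor below $\bigl(4-\frac{2}{2\ell-1}\bigr)c$ requires $\Omega(n^{1+1/h})$
queries (Theorem~\ref{thm:median}). So with near-linearly many queries, the
guarantee $1+4c$ can be lowered by at most the additive $1$. Even if the supplied
solution is optimal, a guarantee below $4$ takes $\Omega(n^2)$ queries. For
$k<2\ell$ we prove matching upper bounds: reinforcement achieves $4c$, and for
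fixed $\ell$, $O(n^{1+1/h})$ queries achieve $2h+o(1)$, where $2h<4c$.

For center, reinforcement in fact has factor $3$ for all $k$ and $\ell$. We prove
that any smaller factor requires $\Omega(n\ell)$ deterministic queries
(Theorem~\ref{thm:center}). This holds for $k\ge3\ell$ and $n\ge4k$, even if the
algorithm may select $n/4$ centers. It also holds for all $k\ge2\ell$ once
$n\ge6k\ell^2$, whereas for $k<2\ell$ factor $2$ needs no queries. We complement
this with two algorithms of factor $2$. When $3\ell\le k=O(\ell)$ and $n\ge4k$,
the number of queries needed for factor $\alpha$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $\alpha=3$ & $2\le\alpha<3$\\ \hline
deterministic & $O(n)$ & $\Theta(nk)$\\
randomized & $O(n)$ & $O(n\log^2n)$
\end{tabular}
\end{center}
Taking $k=\Theta(n)$ answers the question of Kumar and Raichel in the negative for
every deterministic algorithm with the running time of theirs. It also gives an
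almost quadratic separation between deterministic and randomized query
complexity.

Our bounds concern queries. The lower bounds imply the same bounds on running
time, but they do not restrict algorithms that read the whole metric. Our two
algorithms of factor $2$ use exhaustive search, and we do not claim that they are
fast. The lower bound for center exceeds the cost of reinforcement only when
$\ell$ is large compared to $\sqrt k$.

\paragraph{Organization.}
Section~\ref{sec:prelims} defines the problems and the query model.
Section~\ref{sec:algos} recalls reinforcement and describes the algorithms against
which we measure the lower bounds. Section~\ref{sec:results} contains the theorems
and proofs, and Section~\ref{sec:conclusions} lists the remaining gaps.

\section{Preliminaries}
\label{sec:prelims}

Let $P$ be a set of $n\ge2$ points with a metric $d$. For $p\in P$ and
$S\subseteq P$, let $\NN_i(p,S)$ be the set of the $i$ points of $S$ closest to
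$p$, with ties broken in a fixed way. This set contains $p$ if $p\in S$. Let
$d_i(p,S)$ be the $i$th smallest distance from $p$ to a point of $S$, with
$d_i(p,S)=\infty$ if $|S|<i$. The triangle inequality gives the following.

\begin{observation}
\label{obs:lipschitz}
For all $p,p'\in P$ we have $d_i(p,S)\le d(p,p')+d_i(p',S)$.
\end{observation}

\subsection{Problem Definitions}

Throughout, $1\le\ell\le k<n$ and $m=\floor{k/\ell}$.

\begin{problem}[Fault-tolerant $k$-center]
In $\FTC(P,k,\ell)$, find a set $C\subseteq P$ of $k$ points minimizing
$\max_{p\in P}d_\ell(p,C)$. The minimum is denoted $\ropt$.
\end{problem}

\begin{problem}[Fault-tolerant $k$-median]
In $\FTM(P,k,\ell)$, find a set $C\subseteq P$ of $k$ points minimizing
$\sum_{p\in P}d_\ell(p,C)$. The minimum is denoted $\sopt$.
\end{problem}

The ordinary $m$-median problem is $\FTM(P,m,1)$, and $\smed$ is its optimal
cost. A set of fewer than $k$ points can be padded to size $k$ at no increase in
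cost, and we do so without comment.

For the problem under discussion, fix an optimal solution $C^*$ and write
\[
  T(p)=\NN_\ell(p,C^*),\qquad \rho(p)=d_\ell(p,C^*).
\]
Thus $\max_p\rho(p)=\ropt$ for center, and $\sum_p\rho(p)=\sopt$ for median.

\begin{observation}
\label{obs:share}
If $T(p)\cap T(p')\ne\emptyset$, then $d(p,p')\le\rho(p)+\rho(p')$. If
$k<2\ell$, this applies to every pair $p,p'$.
\end{observation}

An algorithm knows $P$, $k$ and $\ell$, and learns $d$ through adaptive
\emph{queries}, each of which returns the distance between two distinct points.
Other computation is free. To \emph{scan} a point is to query its distance to all
other points. In the lower bounds we may assume that the algorithm never repeats a
query, and that it stays within its budget and outputs a set of the required size
whatever answers it receives.

For $c\ge1$, a \emph{$c$-post-processor} is a deterministic algorithm for $\FTM$
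that also receives a set $Q\subseteq P$ of $m$ points with
$\sum_pd_1(p,Q)\le c\,\smed$. Its approximation factor is the worst case over all
metrics and all such $Q$.

\section{Algorithms}
\label{sec:algos}

\subsection{The algorithms of Kumar and Raichel}

Given a set $Q$ of $m$ points, reinforcement scans each of them and outputs
$\bigcup_{q\in Q}\NN_\ell(q,P)$. For median, this is a $c$-post-processor with
factor at most $1+4c$ \cite{kr}. For center, $Q$ is built by the algorithm of
Gonzalez, which starts from any point and repeatedly adds a point farthest from
those already chosen. The same $m$ scans serve both steps.

\subsection{Algorithms that use more queries}

\paragraph{The algorithm $\Apath$ for median.}
This adapts Chang's $1$-median algorithm \cite{chang-ub}. Let $h\ge1$ be an
integer, let $b=\ceil{n^{1/h}}$, and assume $b\ge\ell$. Identify $P$ with
$\mathbb Z_n$, and query all pairs that differ by $sb^j$ for some $1\le s<b$ and
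$0\le j<h$. For $i\in\mathbb Z_n$ and $0\le y<n$, let
$v_j(i,y)=i+(y\bmod b^j)$, so that $v_h(i,y)=i+y$. For each $\ell$-element subset
$S$ of $J_i=\{i,\dots,i+b-1\}$, the answers determine
\[
 U(i,S)=\sum_{y=0}^{n-1}\Bigl(\max_{x\in S}d\bigl(x,v_1(i,y)\bigr)
   +\sum_{j=1}^{h-1}d\bigl(v_j(i,y),v_{j+1}(i,y)\bigr)\Bigr).
\]
Output the set $S$ of a pair $(i,S)$ minimizing $U$.

\paragraph{The algorithm $\Adet$ for center.}
Define points $s_1,\dots,s_{k+1}$ and sets $S_i=\{s_1,\dots,s_i\}$ by letting
$s_i$ maximize $d_\ell(p,S_{i-1})$ over $p\notin S_{i-1}$. To compute them, scan
$s_1,\dots,s_k$ in turn. Then treat every unqueried distance as infinite, and
output a set of $k$ points whose cost under this convention is smallest.

\paragraph{The algorithm $\Arand$ for center.}
This uses successive sampling in the manner of \cite{mp,thorup}. Let
$\tau=\ceil{2k/\ell}$ and $\lambda=\ceil{50(\tau+3)\ln n}$. Start with $P'=P$
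and $D=\emptyset$, and repeat the following until $P'$ is empty.
\begin{enumerate}
\item Draw $\lambda$ independent uniform samples from $P'$ and scan them.
\item Among nonempty sets $A\subseteq P$ of at most $\tau$ points, choose one
minimizing the least radius $x$ such that at least $3/4$ of the samples are
within distance $x$ of $A$.
\item Scan the points of $A$ and add them to $D$. Remove from $P'$ its
$\ceil{|P'|/2}$ points closest to $A$.
\end{enumerate}
Output a set $C$ of $k$ points minimizing $\max_{p\in D}d_\ell(p,C)$.

\section{Results and Analysis}
\label{sec:results}

For each objective we first prove the lower bound and then the upper bounds. In
both lower bounds an adversary answers the queries, sees the output, and only then
places a good solution among points that were seldom queried. The resulting metric
agrees with all answers, so a deterministic algorithm produces the same output
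when run on it.

\subsection{Analysis for fault-tolerant $k$-median}

\begin{theorem}
\label{thm:median}
Fix $c\ge1$, $\eps>0$, and integers $\ell\ge2$ and $m\ge1$. Let $k=(m+1)\ell-1$
and $h=\ceil{2c}-1$. There is a $\delta>0$ such that, for all sufficiently large
$n$, every $c$-post-processor for $\FTM(P,k,\ell)$ that makes at most
$\delta n^{1+1/h}$ queries has approximation factor at least
\[
  \Bigl(4-\frac{2}{2\ell-1}\Bigr)c-\eps .
\]
\end{theorem}

Taking $\ell$ large gives the following.

\begin{corollary}
\label{cor:median}
Let $\alpha<4c$. No $c$-post-processor achieves factor $\alpha$ with
$o(n^{1+1/h})$ queries for all fixed $k$ and $\ell$, even if only pairs with
$k<2\ell$ are considered.
\end{corollary}

\subsubsection*{Proof of Theorem~\ref{thm:median}}

We treat $m=1$, so $k=2\ell-1$ and $Q=\{q\}$, and extend to larger $m$ at the end.
The rules for answering queries are adapted from Chang's adversary for $1$-median
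\cite{chang-lb}. We add two things. The point $q$ will be at distance about $2c$
from everything, and every other output point at distance about $4c$ from almost
everything. Also, in place of a single good center we hide $k$ centers, using an
incidence metric of the kind in \cite{gk}. Together they serve almost every point
$\ell$ times at distance $1$, but each of them alone has average distance about
$2$. This is what makes $q$ a $c$-approximate median.

Fix a small $\eta\in(0,1/10]$, let $n$ be large, and put
\[
 \Lambda=2c\Bigl(2-\frac1k\Bigr)(1-\eta),\quad
 a=\min\{2h+1,\Lambda\},\quad
 \Delta=\floor{\Bigl(\frac{\eta n}{20k}\Bigr)^{1/h}}-2,\quad
 N=\frac{\eta n\Delta}{20h}.
\]
Since $k\ge3$ and $h\ge1$,
\begin{equation}
\label{eq:params}
 3\le a\le\Lambda\le a+1,\qquad \Lambda<4c\le2h+2,\qquad
 k(\Delta+2)^h\le\eta n/20 .
\end{equation}
As $N=\Theta(n^{1+1/h})$, it suffices to consider algorithms making at most $N$
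queries.

\paragraph{The answers.}
Split $P\setminus\{q\}$ into a set $X$ of $\floor{\eta n/4}$ points and the rest,
$V$. The adversary \emph{marks} certain pairs of points of $V$, initially none. A
point of $V$ is \emph{closed} if it lies in at least $\Delta$ marked pairs, and
\emph{open} otherwise. Let $G$ be the graph on $V$ whose edges, each of length
$2$, are the marked pairs and all pairs of open points. Queries are answered as
follows.
\begin{enumerate}
\item[(i)] A pair containing $q$ gets $\Lambda/2$.
\item[(ii)] A pair $u,v\in V$ gets $\min\{d_G(u,v),\Lambda\}$, where $d_G$ is the
current shortest-path distance. If the answer is less than $\Lambda$, the edges of
one shortest path are then marked.
\item[(iii)] A pair $x\in X$, $v\in V$ gets $a$ if it is among the first $\Delta$
queries containing $x$, and $\Lambda$ otherwise.
\item[(iv)] A pair inside $X$ gets $\Lambda$.
\end{enumerate}
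The graph $G$ never gains an edge. One query adds at most two marked edges at an
open point and none at a closed point, so every point has at most $\Delta+1$
marked edges. Hence at most $(\Delta+2)^j$ points are within $j$ marked edges of
a given point. A query marks at most $h$ edges, because $\Lambda<2h+2$. So at most
$2hN/\Delta=\eta n/10$ points become closed.

\paragraph{The metric.}
Let $C$ be the output. At most $2N/\Delta\le\eta n/10$ points lie in more than
$\Delta$ queries. So for large $n$, at least $\eta n/10\ge k(\Delta+1)$ points of
$X\setminus C$ lie in at most $\Delta$ queries. Greedily choose among them a set
$F=\{f_0,\dots,f_{k-1}\}$ containing no queried pair. Next, discard from $V$
\begin{enumerate}
\item[(a)] the closed points;
\item[(b)] the points within $h-1$ marked edges of a point of $V$ that was queried
with a point of $F$;
\item[(c)] the points within $h$ marked edges of a point of $C\cap V$; and
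\item[(d)] the points that received an answer less than $\Lambda$ with a point of
$C\cap X$.
\end{enumerate}
Rule (b) discards at most $k(\Delta+2)^h$ points, and so do rules (c) and (d)
together. Discard fewer than $k$ further points so that the remaining set $B$ has
size divisible by $k$. By \eqref{eq:params}, for large $n$,
\[
 |B|\ge n-1-\frac{\eta n}{4}-\frac{\eta n}{10}-\frac{\eta n}{10}-k\ge(1-\eta)n .
\]
Partition $B$ into equal parts $B_0,\dots,B_{k-1}$. Let $d$ be the shortest-path
metric of the graph on $P$ with the following edges:
\begin{itemize}
\item an edge of length $\Lambda/2$ from $q$ to each other point;
\item the marked edges, of length $2$;
\item \emph{unit} edges, of length $1$, from each point of $B_i$ to
$f_i,\dots,f_{i+\ell-1}$, with indices modulo $k$;
\item a \emph{long} edge for each query of type (iii) or (iv), whose length is
the answer.
\end{itemize}
Call a path \emph{plain} if it uses only marked and unit edges. Every edge has
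length at least $1$, a long edge has length at least $a\ge\Lambda-1$, and passing
through $q$ costs $\Lambda$. This gives the following.

\begin{observation}
\label{obs:paths}
All distances are at most $\Lambda$. A path of length less than $\Lambda$ between
two points other than $q$ is either plain or a single long edge.
\end{observation}

The case $m=1$ follows from three claims.

\begin{claim}
\label{clm:consistent}
The metric $d$ agrees with all answers.
\end{claim}

\begin{claim}
\label{clm:valid}
The point $q$ is a $c$-approximate $1$-median.
\end{claim}

\begin{claim}
\label{clm:cost}
The cost of $C$ is at least $\Lambda(1-\eta)n$, and $\sopt\le(1+4c\eta)n$.
\end{claim}

Indeed, they show that the approximation factor is at least
$(4-2/k)c\,(1-\eta)^2/(1+4c\eta)$, which tends to $(4-2/k)c$ as $\eta\to0$.

\begin{proof}[Proof of Claim~\ref{clm:consistent}]
Answers of type (i) are correct, since all edges at $q$ have the same length.
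Every other answer is the length of some path: the marked path, the path through
$q$, or the long edge. By Observation~\ref{obs:paths}, it remains to check that no
simple plain path is shorter than the answer.

Consider a query $u,v\in V$. A plain path between them can visit $F$ only in
subpaths $z,f,z'$ of length $2$ with $z,z'\in B$. By (a), $z$ and $z'$ were always
open, so $zz'$ was always an edge of $G$. Every marked edge was also always in
$G$. Replacing each such subpath by $zz'$ gives a walk of the same length in $G$
as it was at the time of the query. That length is at least the answer.

Now consider a query of type (iii) or (iv). Points of $X\setminus F$ have no marked
or unit edges, and $F$ contains no queried pair. So we need only consider a query
$f\in F$, $v\in V$. Its answer was $a$, as $f$ lies in at most $\Delta$ queries. A
plain path from $v$ to $f$ uses only marked edges until it first reaches $B$, and
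by (b) it uses at least $h$ of them. Its length is therefore at least $2h+1\ge a$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:valid}]
The total distance from $q$ to the other points is at most
$n\Lambda/2\le c(2-1/k)|B|$. We show that every other point has total distance at
least $(2-1/k)|B|$ to $B$.

A point $f\in F$ has unit edges to $\ell$ of the $k$ parts of $B$. Its distance
to a point of the other $\ell-1$ parts is at least $3$. This follows from
Observation~\ref{obs:paths}, since $3\le a\le\Lambda$ and a plain path of length
$2$ from $f$ ends in $F$. So its total distance to $B$ is at least
\[
 \frac{\ell+3(\ell-1)}{k}\,|B|=\Bigl(2-\frac1k\Bigr)|B| .
\]
A point $p\notin F\cup\{q\}$ is at distance at least $2$ from each point of
$B\setminus\{p\}$. Its total is at least $2(|B|-1)$, which suffices because
$|B|\ge2k$ for large $n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:cost}]
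Let $x\in C\setminus\{q\}$ and $z\in B$. If $x\in V$, there is no long edge $xz$,
and by (c) a plain path from $x$ to $B$ has length at least $2h+2>\Lambda$. If
$x\in X$, then $x\notin F$, so no plain path leaves $x$, and by (d) a long edge
$xz$ has length $\Lambda$. In both cases $d(x,z)=\Lambda$. Since $\ell\ge2$, we get
$d_\ell(z,C)=\Lambda$ for all $z\in B$, which proves the first bound.

Under the solution $F$, each point of $B$ pays $1$. Each of the at most $\eta n$
other points pays at most $\Lambda<4c$.
\end{proof}

Finally, let $m>1$. Call the above construction, with its $n$ points and
$2\ell-1$ hidden centers, the main part. Add $m-1$ groups of $\ell$ points each.
Distances are $1$ inside a group, and $R=\Lambda n+k$ between a group and any point
outside it. Let $Q$ consist of $q$ and one point of each group. Its ordinary cost
is less than $R$, so an optimal $m$-median solution also has one point in the main
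part and one in each group. By Claim~\ref{clm:valid}, $Q$ is $c$-approximate.

If the output contains all points of all groups, it has exactly $2\ell-1$ points
in the main part, and Claim~\ref{clm:cost} bounds its cost from below. Otherwise it
costs at least $R\ge\Lambda n$, and we complete the metric using any $2\ell-1$
points of the main part in place of $C$. The groups increase the number of points
and the upper bound on $\sopt$ by at most the constant $k$, which is absorbed by
$\delta$ and $\eps$. Theorem~\ref{thm:median} follows. \qed

\subsubsection{Matching upper bounds when $k<2\ell$}

The next theorem shows that the constant and the exponent in
Corollary~\ref{cor:median} are both tight for $k<2\ell$. For the exponent, note
that $2h<4c$ when $h=\ceil{2c}-1$.

\begin{theorem}
\label{thm:median-upper}
Let $k<2\ell$.
\begin{enumerate}
\item[(A)] Reinforcing a $c$-approximate $1$-median gives a $4c$-approximation for
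$\FTM(P,k,\ell)$.
\item[(B)] If $b=\ceil{n^{1/h}}\ge\ell$, then $\Apath$ makes at most $hnb$ queries
and has approximation factor at most $2h+(\ell-1)/(b-\ell+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) Let $q$ be the given point, and let $C$ be the output and $\salg$ its cost.
Let $I=\{p: d(p,q)<d_\ell(q,P)\}$, so $|I|<\ell$, and let $E=\sum_{p\in I}\rho(p)$.
Every $p$ satisfies $d_\ell(p,C)\le d(p,q)+d_\ell(q,P)$. The last term is at most
$d(p,q)$ if $p\notin I$, and is always at most $d(p,q)+\rho(p)$ by
Observation~\ref{obs:lipschitz}. Hence $\salg\le2c\,\smed+E$.

Let $p_0$ minimize $\rho$. By Observation~\ref{obs:share},
$d(p,p_0)\le\rho(p)+\rho(p_0)$ for all $p$. The $\ell$ points of $T(p_0)$ satisfy
the stronger bound $d(p,p_0)\le\rho(p_0)\le\rho(p)$. Therefore
\[
 \smed\le\sopt+(n-\ell)\rho(p_0)\le\sopt+\sum_{p\notin I}\rho(p)=2\sopt-E .
\]
Together, $\salg\le4c\,\sopt-(2c-1)E\le4c\,\sopt$.

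(B) The query bound is immediate. By the triangle inequality, $U(i,S)$ is at least
the cost of $S$. Let $L_i$ consist of $\ell$ points of $J_i$ with the smallest
values of $\rho$. Then
$\max_{x\in L_i}\rho(x)\le\sum_{x\in J_i}\rho(x)/(b-\ell+1)$. Choose $i$ uniformly
at random. Each $v_j(i,y)$ is then uniform in $P$, as is each of
$i,\dots,i+b-1$. Applying Observation~\ref{obs:share} to every distance in $U$
gives
\[
 \mathbb E\bigl[U(i,L_i)\bigr]\le\Bigl(\frac{b}{b-\ell+1}+1+2(h-1)\Bigr)\sopt
 =\Bigl(2h+\frac{\ell-1}{b-\ell+1}\Bigr)\sopt .
\]
The minimum of $U$ is at most this expectation.
\end{proof}

\subsection{Analysis for fault-tolerant $k$-center}

If $k<2\ell$, all distances are at most $2\ropt$ by Observation~\ref{obs:share},
so any $k$ points are a $2$-approximation. For the lower bound we therefore assume
$k\ge2\ell$.

The adversary has two parameters, an integer $1\le t\le\ell$ and a set
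$X\subseteq P$. Let $Y=P\setminus X$. A pair inside $X$ gets the answer $1$, and a
pair inside $Y$ gets $2$. A pair $x\in X$, $y\in Y$ gets $2$ if it is among the
first $t-1$ queries containing $y$, and $1$ otherwise.

When the algorithm has stopped, call a point of $Y$ \emph{light} if it lies in at
most $t-1$ queries. All answers involving a light point are $2$. Call two points
\emph{compatible} unless their pair was queried and got the answer $2$. In
particular, each point is compatible with itself. The idea is that $X$ can serve
the points that were queried often, while one light point is moved far from the
output and served by other light points.

\begin{lemma}
\label{lem:complete}
Let $C$ be the output. Suppose there are sets $H\subseteq X$ and
$W\subseteq A\subseteq Y\setminus C$, and a point $z\in A\setminus W$, such that
\begin{enumerate}
\item[(i)] $|H|+|W|\le k$, and all points of $W\cup\{z\}$ are light;
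\item[(ii)] each point of $A$ is compatible with at least $\ell$ points of $W$; and
\item[(iii)] each point of $P\setminus A$ is compatible with at least $\ell$
points of $H$.
\end{enumerate}
Then there is a metric with nonzero distances in $\{1,2,3\}$, agreeing with all
answers, in which $\ropt=1$ and $C$ has cost $3$.
\end{lemma}

\begin{proof}
Give each queried pair its answer. Give an unqueried pair distance $1$ if it joins
$W$ to $A$, or joins $H$ to $P\setminus A$. Give it distance $3$ if it joins $z$ to
$C$, and distance $2$ in all other cases. These rules do not conflict: a pair
under the first rule has both or neither of its points in $A$, and a pair under
the second has exactly one.

The triangle inequality could fail only if some point $w$ were at distance $1$
from both $z$ and a point $s\in C$. As $z$ is light, $d(z,w)=1$ forces $w\in W$.
Then $w$ is light and lies in $A$, while $s\notin A$. So $d(w,s)\ne1$, whether or
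not this pair was queried. Thus $d$ is a metric.

By (ii) and (iii), every point has $\ell$ points of $H\cup W$ within distance $1$.
So $\ropt\le1$, and equality holds since $k<n$. Finally, $z\notin C$, and at most
$t-1<\ell$ points of $C$ were queried with $z$. Hence $d_\ell(z,C)=3$.
\end{proof}

\begin{theorem}
\label{thm:center}
Let $k\ge2\ell$. Consider a deterministic algorithm for $\FTC(P,k,\ell)$ whose
output costs less than $3\ropt$ on every $n$-point metric with nonzero distances
in $\{1,2,3\}$.
\begin{enumerate}
\item[(A)] If $n\ge4k$, then in the worst case it makes at least
$\frac n4\min\{\ell,\floor{k/2}-\ell+1\}$ queries, which is at least $n\ell/8$
when $k\ge3\ell$. This holds even if it may output up to $n/4$ centers.
\item[(B)] If $n\ge6k\ell^2$, then in the worst case it makes at least $n\ell/4$
queries.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we choose $t$ and $X$, suppose that fewer than $nt/4$ queries are
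made, and obtain a contradiction from Lemma~\ref{lem:complete}. Fewer than $n/2$
points lie in $t$ or more queries. So $Y\setminus C$ has more than $n/2-|X|-|C|$
light points.

(A) Let $t=\min\{\ell,\floor{k/2}-\ell+1\}$ and $|X|=\ell+t-1\le k/2$. Then
$Y\setminus C$ has more than $n/4-k/2\ge k/2$ light points. Choose among them a set
$W$ of $\ell+t-1$ points and one further point $z$. Let $A=W\cup\{z\}$ and $H=X$.
Condition (i) holds. Condition (ii) holds because a light point is incompatible
with at most $t-1$ points. For (iii), a point of $X$ is compatible with all of $X$,
and a point of $Y$ is incompatible with at most $t-1$ points of $X$.

(B) Let $t=\ell$ and $|X|=k\ell^2$. Then $Y\setminus C$ has more than
$2k\ell^2-k\ge\ell^2$ light points, each in at most $\ell-1$ queries. Greedily
choose $\ell+1$ of them containing no queried pair. Let $z$ be one of these, and
let $W$ be the other $\ell$. Let $Z$ be the set of points of $Y$ that belong to $C$
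or were queried with a point of $W$, and let $A=Y\setminus Z$. Then
$W\cup\{z\}\subseteq A$, and (ii) holds.

We have $|Z|\le k+\ell(\ell-1)\le k\ell$, and each point of $Z$ is incompatible
with at most $\ell-1$ points of $X$. So at least $k\ell^2-k\ell(\ell-1)\ge\ell$
points of $X$ are compatible with all of $Z$. Let $H$ consist of $\ell$ of them.
Since $P\setminus A=X\cup Z$, condition (iii) holds. Condition (i) holds as
$2\ell\le k$.
\end{proof}

\subsubsection{Upper bounds at factors $3$ and $2$}

We first remove the divisibility assumption from the factor $3$ of \cite{kr}. The
proof is the packing argument of Khuller, Pless and Sussmann \cite{kps}.

\begin{lemma}
\label{lem:three}
For all $k$ and $\ell$, reinforcing the $m$ points chosen by the algorithm of
Gonzalez gives a $3$-approximation for $\FTC(P,k,\ell)$, with at most $nm$ queries
in total.
\end{lemma}

\begin{proof}
Suppose that $d_1(p,Q)>2\ropt$ for some $p$. By the greedy choice of $Q$, the $m+1$
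points of $Q\cup\{p\}$ are at pairwise distances greater than $2\ropt$. Their sets
$T(\cdot)$ are then disjoint, which is impossible as $(m+1)\ell>k$. So each $p$ is
within $2\ropt$ of some $q\in Q$. The output $C$ satisfies
$d_\ell(q,C)=d_\ell(q,P)\le\ropt$, and hence $d_\ell(p,C)\le3\ropt$.
\end{proof}

The algorithms of \cite{cgr,kps} for the version with uncharged centers find a set
that serves every point outside it within $2\ropt$. The next lemma extends a set
of this kind to one that also serves its own members.

\begin{lemma}
\label{lem:extend}
Let $S\subseteq P$, and suppose that each $w\in C^*$ lies in $T(s)$ for at most
$\ell$ points $s\in S$. Then $|S|\le k$, and $S$ is contained in a set of $k$
points of cost at most $2\ropt$.
\end{lemma}

\begin{proof}
Each $T(s)$ has $\ell$ elements, so by double counting any $j$ of these sets cover
at least $j$ points. By Hall's theorem there is an injection $\varphi:S\to C^*$
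with $\varphi(s)\in T(s)$ for all $s$. Choose one with the most fixed points. If
some $s\in S\cap C^*$ were outside $\varphi(S)$, then setting $\varphi(s)=s$ would
add a fixed point. So $S$ and $C^*\setminus\varphi(S)$ are disjoint, and their
union $C'$ has exactly $k$ points.

Let $p\in P$ and $w\in T(p)$. Either $w\in C^*\setminus\varphi(S)$ and
$d(p,w)\le\ropt$, or $w=\varphi(s)$ and $d(p,s)\le2\ropt$ by
Observation~\ref{obs:share}. As $w$ ranges over $T(p)$, this gives $\ell$ distinct
points of $C'$ within $2\ropt$ of $p$.
\end{proof}

\begin{theorem}
\label{thm:center-upper}
For all $k$ and $\ell$, the following hold for $\FTC(P,k,\ell)$.
\begin{enumerate}
\item[(A)] $\Adet$ makes at most $nk$ queries and outputs a $2$-approximation.
\item[(B)] $\Arand$ makes $O((nk/\ell)\log^2n)$ queries and outputs a
$2$-approximation with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

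\begin{proof}
(A) Let $j\le k+1$ be the largest index such that $d_\ell(s_i,S_{i-1})>2\ropt$ for
all $i\le j$. If some $w\in C^*$ lay in $T(s)$ for $\ell+1$ points $s\in S_j$, the
last of them would have $\ell$ earlier points within $2\ropt$. So
Lemma~\ref{lem:extend} applies to $S_j$. It gives $j\le k$ and a set
$C'\supseteq S_j$ of $k$ points of cost at most $2\ropt$. By the maximality of $j$
and the choice of $s_{j+1}$, every $p\notin S_j$ has $d_\ell(p,S_j)\le2\ropt$.

All points of $S_j$ were scanned. So every point, whether in $S_j$ or not, has
$\ell$ points of $C'$ at known distance at most $2\ropt$. Thus $C'$ costs at most
$2\ropt$ even when unqueried distances are treated as infinite. The same then holds
for the output, whose true cost is no larger.

(B) There are at most $\floor{\log_2n}+1\le n$ rounds, each with at most
$\lambda+\tau=O((k/\ell)\log n)$ scans. This gives the query bound.

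Consider one round and condition on the current set $P'$. For $A\subseteq P$, let
$g(A)$ be the fraction of $P'$, and $\hat g(A)$ the fraction of the samples, within
distance $\ropt$ of $A$. There are at most $n^\tau$ candidate sets $A$. By
Hoeffding's inequality, all of them satisfy $|g(A)-\hat g(A)|\le0.1$, except with
probability at most $2n^\tau e^{-\lambda/50}\le2n^{-3}$. So this holds in all
rounds with probability at least $1-2n^{-2}\ge1-1/n$. Assume that it does.

A sequence of $\tau$ independent uniform draws from $C^*$ misses a given set $T(p)$
with probability $(1-\ell/k)^\tau\le e^{-2}<0.14$. Hence some candidate $A^*$ has
$g(A^*)\ge0.86$, and so $\hat g(A^*)\ge3/4$. The chosen set $A$ therefore has
radius at most $\ropt$ in step~2. This means $\hat g(A)\ge3/4$, so $g(A)>1/2$, and
every point removed in this round is within $\ropt$ of $A$.

At the end, every point is within $\ropt$ of $D$. Comparing the output $C$ with
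$C^*$ shows that $d_\ell(p,C)\le\ropt$ for all $p\in D$. By
Observation~\ref{obs:lipschitz}, $C$ costs at most $2\ropt$.
\end{proof}

Theorem~\ref{thm:center}, Lemma~\ref{lem:three} and
Theorem~\ref{thm:center-upper} give the table in the introduction. The extreme
case is the following.

\begin{corollary}
Let $n\ge12$, $\ell=\floor{n/12}$ and $k=3\ell$. For $\FTC(P,k,\ell)$, a
deterministic algorithm achieves factor $3$ with $3n$ queries, and a randomized
algorithm achieves factor $2$ with $O(n\log^2n)$ queries. Every deterministic
algorithm with factor less than $3$ makes $\Omega(n^2)$ queries.
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

Among deterministic algorithms that read $O(nk/\ell)$ distances, reinforcement has
the best possible worst-case factor for fault-tolerant $k$-center. Among
deterministic post-processors with that budget, its worst-case factor for
fault-tolerant $k$-median is within an additive $1$ of the best possible, and is
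the best possible over the range $k<2\ell$. Three questions remain.
\begin{itemize}
\item For center with factor $2\le\alpha<3$ and unbounded $k/\ell$, our
deterministic bounds are $\Omega(n\ell)$ and $O(nk)$. What is the true query
complexity? In particular, do $O(nk/\ell)$ queries suffice when $\ell\le\sqrt k$?
\item For median with $k\ge2\ell$, the worst-case factor of reinforcement lies
between $4c$ and $1+4c$. What is its exact value?
\item Theorem~\ref{thm:median} does not apply to randomized post-processing. What
is the best factor for median that a randomized algorithm can achieve with
$\widetilde O(nk/\ell)$ queries?
\end{itemize}

\end{document}
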